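# Random ReLU Networks Keep Data Separable up to an Effective Depth of Order √Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deep ReLU network with random weights shrinks the angles between feature vectors, and the skip-connection and the batch-normalization (BN) slow this down. However, the depth at which a network of width $D$ stops separating two classes has been unknown. We determine this depth for the regularized ratio of the between-class distance to the within-class distance. It is governed by $T^2/D$, not by the usual depth-to-width ratio. Here the effective depth $T$ of $L$ blocks is $L$ for the multilayer perceptron, $L/2$ for the ResNet, and about $\log L$ for the ResNet with BN at its mean-field statistics. If $1\ll T\ll\sqrt D$, all angles collapse but a linear readout still attains the Bayes error. If $\sqrt D\ll T\le D$, the ratio tends to zero. We solve the transition exactly: the network acts as kernel ridge regression with an infinite-depth kernel, and depth imposes the ridge $18L^2/D$, $45L^2/(8D)$, or $18(\log L)^2/D$, respectively.

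**Keywords:** Deep learning, ResNet, Batch-normalization, Data separability, Finite width

## 1. Introduction

Signal propagation theory explains the benefit of an architecture by following feature vectors through randomly initialized layers (Poole et al., 2016; Yang and Schoenholz, 2017). Furusho and Ikeda (2019) connected this theory to classification through the ratio of the between-class distance to the within-class distance. They computed how one block of the multilayer perceptron (MLP), the ResNet, and the ResNet with BN contracts an angle, and argued that weaker contraction keeps the ratio larger. The ratio itself was evaluated only numerically. This leaves open how deep each network can be before it loses the classes.

Later work describes a fixed number of inputs precisely. In the infinitely wide MLP, every nonzero angle is asymptotic to $3\pi/L$ (Hayou et al., 2019). At width $D$, the fluctuations of lengths and angles are governed by $L/D$ (Hanin and Nica, 2020; Jakub and Nica, 2024; Li and Nica, 2024). Matzberger and Prochno (2026) obtained the first term of the angle that depends on the inputs, and carried results on that scale over to finite width when $D\gg L^3\log L$.

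Separability, however, depends on the covariance of the whole data distribution. Rigorous results of this kind mainly concern fixed depth. They include separation by two random layers (Dirksen et al., 2022), the effective ridge of random features (Jacot et al., 2020), and deterministic equivalents of deep random features (Fan and Wang, 2020; Schröder et al., 2023). At growing depth, Hanin and Zlokapa (2024) found the parameter depth × samples / width by a perturbative physics calculation for Bayesian networks with nearly linear activations.

In this work, we compute the regularized distance ratio of the three ordinary ReLU networks when the depth and the width grow together. The labels are arbitrary, and the input distribution only needs to have dimension greater than two. Our results show that the contraction of angles does not by itself destroy separability. The loss is a finite-width effect that occurs at effective depth $\sqrt D$, where each individual length and angle still agrees with infinite-width theory to leading order. To our knowledge, neither this threshold nor its limit law was known.

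## 2. Preliminaries

### 2.1. Problem settings

An example consists of an input $x$ on the unit sphere of $\mathbb R^{D_0}$ and a label $y\in\{-1,+1\}$, with equally likely labels. The distribution is fixed, and $x$ is padded with zeros to lie in $\mathbb R^D$. Let $\mu$ be the law of $x$ and let $f(x)=\mathbb E[y\mid x]$. Then $f$ belongs to $L_0^2$, the space of mean-zero functions in $L^2(\mu)$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2(\mu)$ norm and the operator norm. We assume that independent inputs satisfy

$$\mathbb E\,|x-x'|^{-2-\varrho}<\infty\quad\text{for some }\varrho\in(0,1).\tag{1}$$

For example, (1) holds for a bounded density on a compact submanifold of dimension at least three.

### 2.2. Neural networks

Let $h^0=x$, $h^{l+1}=F_l(h^l)$, and $\phi(\cdot)=\max\{0,\cdot\}$. Each block has independent $D\times D$ weights $W_{ij}\sim\mathcal N(0,2/D)$ and $W'_{ij}\sim\mathcal N(0,1/D)$.

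**MLP:**
$$F_l(h)=\phi(Wh).\tag{2}$$

**ResNet and ResNet with BN:**
$$F_l(h)=\sqrt{1-a_l}\,h+\sqrt{a_l}\,W'\phi(Wh).\tag{3}$$

With $a_l$ as in Table 1, these are the networks analyzed by Furusho and Ikeda (2019), divided by the deterministic growth of the length. As in their Appendix A.3, BN uses the mean-field statistics, namely mean $0$ and variance $l+2$.

We define the *effective depth* by $T_l=\sum_{j<l}a_j$, and put $T=T_L$ and $\sigma_D=9\beta T^2/D$.

Table 1: Parameters of the three networks.

| Model | $a_l$ | $T$ | $\beta$ | $\sigma_D$ |
|---|---|---|---|---|
| MLP | $1$ | $L$ | $2$ | $18L^2/D$ |
| ResNet | $1/2$ | $L/2$ | $5/2$ | $45L^2/(8D)$ |
| BN | $1/(l+3)$ | $\log L+O(1)$ | $2$ | $\sim18(\log L)^2/D$ |

### 2.3. Classification error and the feature vectors

To isolate the angles, let $\hat h^l=h^l/|h^l|$, with an arbitrary unit value if $h^l=0$. For fixed weights, let $m_{\pm1}$ and $S_{\pm1}$ be the class means and covariances of $\hat h^L$. The regularized distance ratio is

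$$\rho_L(\zeta)=\sup_{v\ne0}\frac{\big(v^{\top}(m_{+1}-m_{-1})\big)^2}{2v^{\top}(S_{+1}+S_{-1})v+4\zeta T^{-3}|v|^2},\qquad\zeta>0.\tag{4}$$

Put $\Phi_L=\rho_L/(1+\rho_L)$. The Sherman–Morrison formula gives

$$1-\Phi_L(\zeta)=\min_{v,b}\ \mathbb E_{x,y}\big(y-v^{\top}\hat h^L-b\big)^2+\zeta T^{-3}|v|^2.\tag{5}$$

Hence the minimizer has classification error at most $1/(1+\rho_L)$. Also, $\Phi_L\le\|f\|^2$ for any features.

The factor $T^{-3}$ is the size of the class signal (Theorem 1). It makes (5) describe readouts of norm $O(T^{3/2})$, with an arbitrarily large constant as $\zeta\downarrow0$.

### 2.4. Signal propagation

We identify the kernel $K_l(x,x')=\langle h^l(x),h^l(x')\rangle$, and every other kernel, with its integral operator on $L^2(\mu)$. For unit vectors $p,q$ at angle $\theta$, one block satisfies (Cho and Saul, 2009; Furusho and Ikeda, 2019)

$$\mathbb E\langle F(p),F(q)\rangle=\psi_a(\cos\theta):=\cos\theta+a\chi(\theta),\qquad\chi(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi}.\tag{6}$$

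The infinite-width kernel is $\Psi_l(x^{\top}x')$, where $\Psi_l=\psi_{a_{l-1}}\circ\dots\circ\psi_{a_0}$.

## 3. Main results

### 3.1. Signal propagation

The proofs of the theorems are in the appendices. We first identify the signal that survives at infinite width.

**Theorem 1** *For each network, the limit*
$$A(x,x')=\lim_{l\to\infty}T_l^3\big(\Psi_l(x^{\top}x')-\Psi_l(0)\big)$$
*exists in $L^2(\mu\otimes\mu)$. Its compression to $L_0^2$, also denoted by $A$, is a positive and injective operator.*

For the MLP, the pointwise limit also follows from the expansion of Matzberger and Prochno (2026). The next theorem is our main result.

**Theorem 2** *Let $D,T\to\infty$ with $\sigma_D\to\sigma\in[0,\infty)$. For $\zeta>0$, let $\kappa$ be the unique solution in $(\sigma,\infty)$ of*
$$\kappa\cos^2\Big(\frac\pi2\sqrt{\sigma/\kappa}\Big)=\zeta.\tag{7}$$
*Then, for all $g,g'\in L_0^2$,*
$$\big\langle g',\zeta(T^3K_L+\zeta)^{-1}g\big\rangle\longrightarrow\big\langle g',\kappa(A+\kappa)^{-1}g\big\rangle\quad\text{in probability}.\tag{8}$$

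Thus the finite network replaces the chosen ridge $\zeta$ by $\kappa$. The inequalities $2\omega/\pi\le\sin\omega\le\omega$ give $\zeta+\sigma\le\kappa\le\zeta+\pi^2\sigma/4$. Moreover, $\kappa\downarrow\sigma$ as $\zeta\downarrow0$.

**Remark 3** *The scale has a simple interpretation. The class signal has eigenvalues of order $T^{-3}$. The rest of the variance, of total size $T^{-2}$, is nearly white noise created by the ReLU. At infinite width, this noise spreads over so many directions that it is harmless. At finite width, the product of the Jacobians concentrates it on about $D/T$ directions, with eigenvalues of order $1/(TD)$. These reach the signal when $T^2\asymp D$.*

### 3.2. Distance ratio

**Theorem 4** *Fix $\zeta>0$ and let $D,T\to\infty$. The following limits hold in probability.*

1. *If $\sigma_D\to\sigma<\infty$, then $\Phi_L(\zeta)\to\langle f,A(A+\kappa)^{-1}f\rangle$.*
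2. *If $\sigma_D\to\infty$ and $T\le D$, then $\Phi_L(\zeta)\to0$.*

Since $A$ is injective, the spectral theorem gives the following.

**Corollary 5** *In the setting of Theorem 4,*
$$\lim_{\zeta\downarrow0}\lim_{D\to\infty}\Phi_L(\zeta)=\begin{cases}\|f\|^2,&\sigma=0,\\ \langle f,A(A+\sigma)^{-1}f\rangle,&0<\sigma<\infty,\\0,&\sigma=\infty.\end{cases}\tag{9}$$
*For $f\ne0$, this is strictly decreasing in $\sigma$. For $\sigma=0$, the readout in (5) converges to $f$ in $L^2(\mu)$ in this iterated limit, so its classification error converges to the Bayes error.*

**Remark 6** *Table 1 now quantifies the effect of the architecture. For the same imposed ridge $\sigma$, the skip-connection multiplies the admissible depth by $4/\sqrt5$. BN raises it from $\sqrt{\sigma D/18}$ to the order of $\exp\sqrt{\sigma D/18}$. The kernel $A$ depends on the architecture, but not on $L$ or $D$.*

### 3.3. Role of training

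The same ridge limits the training of a readout on the unnormalized features, with no explicit regularization.

**Corollary 7** *In the setting of Theorem 2, run gradient flow on $\frac12\mathbb E_{x,y}(y-v^{\top}h^L)^2$ from $v=0$ for time $sT^3$. As $D\to\infty$ and then $s\to\infty$,*
$$\|f-v^{\top}h^L\|^2\longrightarrow\langle f,\sigma(A+\sigma)^{-1}f\rangle$$
*in probability. The limit is read as $0$ if $\sigma=0$.*

Indeed, the left side equals $\langle f,e^{-2sT^3K_L}f\rangle$, and Theorem 2 applies to both bounds in
$$(1+u/\zeta)^{-1}-2s\zeta\le e^{-2su}\le(1+2su)^{-1},\qquad u\ge0.$$

**Remark 8** *Our negative results concern readouts of norm $O(T^{3/2})$ or training times $O(T^3)$. These suffice to approach the optimum below the threshold. We do not rule out readouts whose norm is of larger order. We also do not treat BN with empirical mini-batch statistics, or training of the hidden weights.*

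## 4. Conclusion

We computed the regularized distance ratio of the MLP, the ResNet, and the ResNet with BN at large depth and width. The features remain optimal for classification while the effective depth is large but $o(\sqrt D)$, although their angles vanish. At order $\sqrt D$, depth acts as the explicit ridge $9\beta T^2/D$, and for $\sqrt D\ll T\le D$ the ratio tends to zero. The skip-connection changes the critical depth by a constant factor, whereas BN changes it exponentially.

## Appendix A. Estimates for one block

We write $U=O_*(b)$ if $(\mathbb E|U|^k)^{1/k}\le C_kb$ for every $k$, uniformly in $D$, $L$, and the block index. For a function or an operator, this refers to its norm. Put $U^\circ=U-\mathbb EU$ and $t_l=1+T_l$. We often drop the index from $a_l$ and $t_l$.

We repeatedly use Burkholder's inequality in the following form: a sum of martingale differences of sizes $O_*(b_j)$ is $O_*((\sum b_j^2)^{1/2})$.

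Fix a unit vector $e$. Let $\Lambda=\operatorname{diag}\mathbf 1[We>0]$, and let $J$ be the Jacobian of $F$ at $e$. Thus $J=\Lambda W$ or $J=\sqrt{1-a}\,I+\sqrt a\,W'\Lambda W$. Define $\Xi(p)=F(p)-Jp$, $Z=J^{\top}J-I$, and

$$\eta(p)=\langle Je,\Xi(p)\rangle^\circ,\qquad P(p,q)=\big(\langle J(p-e),\Xi(q)\rangle+\langle\Xi(p),J(q-e)\rangle+\langle\Xi(p),\Xi(q)\rangle\big)^\circ.$$

Then $\mathbb EZ=0$, $\eta(e)=P(p,e)=0$, and

$$\langle F(p),F(q)\rangle^\circ=\langle p,Zq\rangle+\eta(p)+\eta(q)+P(p,q).\tag{10}$$

**Lemma 9**

*(a) For any vectors,*
$$\langle F(p)-F(q),F(p')-F(q')\rangle^\circ=O_*\big(\sqrt{a/D}\,|p-q||p'-q'|\big).$$

*(b) For any operator $Q$ into $\mathbb R^D$, we have $\|Q^*ZQ\|=O_*(\sqrt{a/D}\,\|Q\|\|Q\|_{\rm HS})$. Moreover,*
$$\mathbb E\langle p,Zq\rangle\langle p',Zq'\rangle=\frac aD\Big[\beta_a\big(\langle p,p'\rangle\langle q,q'\rangle+\langle p,q'\rangle\langle q,p'\rangle\big)+\beta_a'\langle p,q\rangle\langle p',q'\rangle\Big].\tag{11}$$
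*Here $(\beta_a,\beta_a')=(2,1)$ for (2), and $(\beta_a,\beta'_a)=(2+a+3a/D,\ a+4a/D)$ for (3).*

*(c) If $p,q,q'$ lie within distance $\vartheta\ge1/D$ of $e$, then*
$$\eta(q)-\eta(q')=O_*\big(\sqrt{a\vartheta/D}\,|q-q'|\big),$$
$$P(p,q)-P(p,q')=O_*\big(\sqrt{a\vartheta/D}\,|p-e||q-q'|\big).$$

**Proof** (a) For the MLP, the inner product is a sum of $D$ independent terms of size $O_*(|p-q||p'-q'|/D)$. For (3), condition on $W$ and use, for fixed vectors $g,g'$,

$$\langle g,W'g'\rangle=O_*(|g||g'|/\sqrt D),\qquad\langle W'g,W'g'\rangle=\langle g,g'\rangle+O_*(|g||g'|/\sqrt D).\tag{12}$$

(b) Multiplying the rows $w_i$ of $W$ by independent random signs makes them independent of $\Lambda$. These signs cancel in $W^{\top}\Lambda W$ and can be absorbed in $W'$. Hence, for the law of $Z$, we may take $\Lambda$ to be independent of $W$. Wick's formula then gives (11) for the MLP.

For (3), put $B=W'\Lambda W$, so that
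$$Z=\sqrt{a(1-a)}(B+B^{\top})+a(B^{\top}B-I).$$
The two matrices in parentheses are uncorrelated. By Wick's formula, their covariances have the form (11) with prefactor $1/D$ and coefficients $(2,0)$ and $(3+3/D,1+4/D)$. This proves (11).

For the norm bound, let $\Gamma$ be a standard Gaussian matrix with $n$ rows. Chevet's inequality (Vershynin, 2018) and the covariance bound of Koltchinskii and Lounici (2017) state that
$$\|Q_1^*\Gamma Q_2\|=O_*\big(\|Q_1\|\|Q_2\|_{\rm HS}+\|Q_1\|_{\rm HS}\|Q_2\|\big),$$
$$\|Q^*(\Gamma^{\top}\Gamma-nI)Q\|=O_*\big(\sqrt n\|Q\|\|Q\|_{\rm HS}+\|Q\|_{\rm HS}^2\big).$$
Apply them to $W$ given $\Lambda$, and to $W'$ given $W$. Conclude with $\operatorname{tr}\Lambda=D/2+O_*(\sqrt D)$, $\|W\|=O_*(1)$, and $\|Q\|_{\rm HS}\le\sqrt D\|Q\|$.

(c) Put $s(q)=\phi(Wq)-\Lambda Wq$, so that $\Xi=s$ or $\Xi=\sqrt aW's$. Let $\bar w_i$ be the projection of $w_i$ on a fixed five-dimensional space containing $e,p,q,q'$. On this space, $s_i$ is $|\bar w_i|$-Lipschitz and vanishes at $e$. It also vanishes at $p,q,q'$ unless $|\langle\bar w_i,e\rangle|\le\vartheta|\bar w_i|$. This event has probability $O(\vartheta)$ and is independent of $|\bar w_i|=O_*(D^{-1/2})$.

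For the MLP, each difference in (c) is therefore a centered sum of $D$ independent terms that vanish outside this event. They are bounded by $3b|q-q'||\bar w_i|^2$, where $b=1$ or $b=|p-e|$. For $k\ge2$, Rosenthal's inequality bounds the $L^k$ norm by
$$C_k\,b|q-q'|\,D^{-1}\big((D\vartheta)^{1/2}+(D\vartheta)^{1/k}\big),$$
which is the claim. The same argument gives $|s(q)-s(q')|=O_*(\sqrt\vartheta|q-q'|)$. The residual case then follows from (12). ∎

## Appendix B. Proof of the limit kernel (Theorem 1)

We measure an angle by the chord $d=2\sin(\theta/2)$. Since $\chi=\pi^{-1}\int_0^d2s\arcsin(s/2)\,ds$, the function
$$\upsilon(d)=2\chi/d^2=2d/(3\pi)+\cdots$$
is a power series with nonnegative coefficients, and $\upsilon(2)=1/2$. In the variable $u=1/d$, the map (6) becomes $\Theta_a(u)=u(1-a\upsilon(1/u))^{-1/2}$.

The map $\Theta_a$ is increasing, and $\Theta_a(u)-u$ is a power series in $d$ with nonnegative coefficients. Therefore

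$$\frac a{3\pi}\le\Theta_a(u)-u=\frac a{3\pi}+O(a/u),\qquad0\le\Theta_a'\le1,\qquad\Theta_a'(u)=1-O(a/u^2).\tag{13}$$

Let $\bar\theta_l,\bar d_l,\bar u_l$ describe the orbit that starts at angle $\pi/2$. By (13), $\bar u_l\asymp t$ and $\bar u_l=T_l/(3\pi)+O(\log2t)$.

We have $\Psi_l'(0)=\prod_{j<l}(1-a_j\bar\theta_j/\pi)$ and $(\bar d_{l+1}/\bar d_l)^3=1-a\bar\theta_l/\pi+O(a/t^2)$. Hence $\bar d_l^3/\Psi'_l(0)$ has a positive limit, and a constant multiple $\gamma_l$ of $\Psi_l'(0)$ satisfies

$$\gamma_{l+1}=(1-a\bar\theta_l/\pi)\gamma_l,\qquad\bar\theta_l^3/\gamma_l=27\pi^3+O(1/t),\qquad T_l^3\gamma_l\to1.\tag{14}$$

Put $A_l=(\Psi_l-\Psi_l(0))/\gamma_l$. Every orbit has $u_l\ge t/(3\pi)$, and $\Theta_a$ is 1-Lipschitz. Thus $|A_l(x^{\top}x')|\le C/|x-x'|$.

We now use the monotone ratio argument from branching processes (Athreya and Ney, 1972). Since $\psi_a''(c)=a/(\pi\sqrt{1-c^2})$, the Taylor coefficients of $\psi_a$ are nonnegative. They are positive in degree one and in every even degree. Expanding $\psi_a$ around $\Psi_l(0)$ shows that each coefficient of $A_l$ is nondecreasing in $l$. So $A_l$ converges on $(-1,1)$. By (1) and dominated convergence, it converges in $L^2(\mu\otimes\mu)$.

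Finally, every coefficient $c_n$ of $A_2$ with $n\ge1$ is positive, and
$$\langle g,Ag\rangle\ge\sum_{n\ge1}c_n\Big|\int g(x)\,x^{\otimes n}\,d\mu\Big|^2.$$
If this vanishes for $g\in L_0^2$, then $g$ is orthogonal to all polynomials, so $g=0$. ∎

## Appendix C. Lengths and angles at finite width

Let $r_l(x)=|h^l(x)|$ and $d_l(x,x')=|\hat h^l(x)-\hat h^l(x')|$. Put $u_l=1/d_l$ and $\varepsilon_l=d_l^2/\bar d_l^2-1$. We call an event *negligible* if its probability is $O(D^{-k})$ for every $k$.

### C.1. Two inputs

For unit vectors $p,q$ at distance $d>0$, define
$$\xi_1=|F(p)|^2-1,\qquad\xi_2=\frac{(|F(p)-F(q)|^2)^\circ}{d^2},\qquad\xi_3=\frac{|F(q)|^2-|F(p)|^2}{d}.$$
We put $\xi=0$ if $d=0$. By Lemma 9(a), $\xi$ is centered and $O_*(\sqrt{a/D})$. The new chord satisfies
$$d_{\rm new}^2|F(p)||F(q)|=|F(p)-F(q)|^2-(|F(p)|-|F(q)|)^2.$$
So, when $|\xi|$ is below a small constant,

$$1/d_{\rm new}=\Theta_a(1/d)\,e^\lambda,\qquad\lambda=\lambda^{\rm lin}+O(|\xi|^2),\qquad\lambda^{\rm lin}=\frac{\xi_1}2+\frac{d\,\xi_3}4-\frac{\xi_2}{2-2a\upsilon(d)}.\tag{15}$$

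Here $\lambda$ is a smooth function of $(d,a\upsilon(d),\xi)$. We extend it to all $\xi$ by a smooth cutoff, with $|\lambda|\le1/2$. Write $\lambda_j$ for its value at block $j$.

**Lemma 10** *Suppose $T\le D$. Then $\sup_x|r_l(x)^2-1|=O_*(\sqrt{t/D})$. Uniformly over fixed pairs $x\ne x'$,*
$$\varepsilon_l=-\frac2t\sum_{j<l}T_{j+1}\lambda_j^{\rm lin}+O_*\Big(\iota_l+\frac tD\Big),\qquad\iota_l=\min\Big\{1,\frac{u_0+\log2t}t\Big\}.\tag{16}$$
*The first term on the right is $O_*(\sqrt{t/D})$.*

**Proof** By (6) and Lemma 9(a), one block multiplies $\mathbb E|h(x)-h(x')|^{2k}$ by at most $1+C_ka/D$. This also holds for $x'=0$. Hence $r_l(x)^2-r_l(x')^2$ is a martingale with increments $O_*(\sqrt{a/D}\,|x-x'|)$. Burkholder's inequality and Kolmogorov's continuity theorem on the fixed sphere give the first claim.

Outside a negligible event, the cutoff never acts, since $\sum_j(a_j/D)^k\le TD^{-k}$. With $S_l=\sum_{j<l}\lambda_j$, we then have

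$$u_l=e^{S_l}u_0+\sum_{j<l}e^{S_l-S_j}\big(\Theta_{a_j}(u_j)-u_j\big).\tag{17}$$

Each $\lambda_j$ is bounded and has conditional mean $O(a_j/D)$. By the inequalities of Burkholder and Doob, $S^*=\max_{j\le l}|S_j|$ satisfies $S^*=O_*(\sqrt{t/D})$ and $e^{S^*}=O_*(1)$. By (13), $u_j\ge e^{-2S^*}t_j/(3\pi)$. Expanding (17) gives

$$u_l-\bar u_l=\frac1{3\pi}\sum_{j<l}T_{j+1}\lambda_j^{\rm lin}+O_*(u_0+\log2t+t^2/D).\tag{18}$$

If $\iota_l<1$, expand $\varepsilon_l=(\bar u_l/u_l)^2-1$ to first order, using $\bar u_l/u_l=O_*(1)$. If $\iota_l=1$, use $\varepsilon_l=O_*(1)$. On the negligible event, $|\varepsilon_l|\le CD^2$. The last claim is Burkholder's inequality. ∎

### C.2. The squared fluctuation as an operator

Until the end of Appendix D, we assume $T=O(\sqrt D)$, so that $1/D=O(t^{-2})$. The inputs $x_0,x,x',\dots$ are now independent samples from $\mu$. We write $\mathbb E_l$ for the expectation over the blocks from $l$ on.

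At block $l$, we write $U=o_*(b)$ if, for every $k$, there is $c_k>0$ with $(\mathbb E|U|^k)^{1/k}\le C_kb\,t_l^{-c_k}$. By interpolation, it suffices to check $U=O_*(b)$ and the case $k=1$. The point of this notation is that
$$\sum_{l\ge l_0}a_lt_l^{-1-c}=O(t_{l_0}^{-c}).$$

By (1), we have $\iint\iota_l^k\,d\mu\,d\mu=O(t^{-2-\varrho/2})$ for $k\ge3$. In particular, $\varepsilon_l=o_*(1)$. Define
$$e_l=\hat h^l(x_0),\qquad\bar h^l=\int\hat h^l\,d\mu,\qquad\delta_l(x)=\big(\hat h^l(x)-\bar h^l\big)/\bar d_l.$$
Expressing inner products through squared distances gives

$$|\delta_l(x)|^2=\tfrac12+o_*(1),\qquad\langle\delta_l(x),\delta_l(x')\rangle=o_*(1),\qquad\langle e_l,\delta_l(x)\rangle=o_*(1).\tag{19}$$

We linearize block $j$ at $e_j$. Lemma 9(c) then applies to sampled features with $\vartheta=O_*(1/t_j)$. Define three martingales by
$$\big(Y_l(x),U_l(x,x'),V_l\big)=D^{-1/4}\sum_{j<l}T_{j+1}\Big(\langle\delta_j(x),Z_j\delta_j(x)\rangle,\ \langle\delta_j(x),Z_j\delta_j(x')\rangle,\ \langle e_j,Z_je_j\rangle\Big).$$
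They are $O_*(\ell)$, where $\ell=t^{3/2}D^{-3/4}=O(1)$. Their increments are $O_*(\sqrt{a/t})$.

**Lemma 11** *The entrywise powers of $\varepsilon_l$ satisfy $\|\varepsilon_l^2\|_{\rm HS}=O_*(1/t)$ and $\|\varepsilon_l^3\|_{\rm HS}=o_*(1/t)$. Moreover, there is a function $g_l$ with $\|g_l\|=O_*(1/t)$ such that, in operator norm,*
$$\varepsilon_l^2=\frac{2\sqrt D}{t^2}\,Y_l\otimes Y_l+g_l\otimes1+1\otimes g_l+o_*(1/t).\tag{20}$$

**Proof** The two norm bounds follow from (16), the bound on $\iint\iota_l^k$, and Minkowski's inequality.

Let $p,q$ be the two normalized features at block $j$, and let $v=\delta_j(x)-\delta_j(x')$. By (10),
$$(1+\varepsilon_j)\xi_2=\langle v,Z_jv\rangle+\bar d_j^{-2}\big(P(p,p)+P(q,q)-2P(p,q)\big),$$
$$\xi_1=\langle p,Z_jp\rangle+2\eta(p)+P(p,p).$$
Lemma 9 gives $-2\lambda_j^{\rm lin}=\langle v,Z_jv\rangle-\langle e_j,Z_je_j\rangle+o_*(\sqrt{a_j/D})$. The error is a martingale difference. Thus (16) yields, in the norm of $L^4(\mu\otimes\mu)$,
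$$\varepsilon_l=\frac{D^{1/4}}t\big(Y(x)+Y(x')-V-2U(x,x')\big)+o_*(t^{-1/2}).$$

For a constant $v_l=O(\ell^2)$ chosen below, the square of the bracket equals $(Y(x)+Y(x')-V)^2+4v_l+\mathcal E(x,x')$, where
$$\mathcal E(x,x')=-4U(x,x')\big(Y(x)+Y(x')-V\big)+4\big(U(x,x')^2-v_l\big).$$
The first two terms give the explicit terms in (20). Since $\sqrt D\,\ell^2/t^2=t/D=O(1/t)$, it remains to prove $\|\mathcal E\|=o_*(\ell^2)$.

As for quasi-random graphs (Chung et al., 1989), we count four-cycles:
$$\mathbb E\|\mathcal E\|^4\le\mathbb E\big[\mathcal E(x_1,x_2)\mathcal E(x_2,x_3)\mathcal E(x_3,x_4)\mathcal E(x_4,x_1)\big].$$
After division by $\ell^8$, the right side is the expectation of a polynomial with bounded degree and coefficients. Its argument is the vector martingale formed by $Y(x_i)/\ell$, $U(x_i,x_{i+1})/\ell$, and $V/\ell$, whose increments are $O_*(\sqrt{a_j/t_l})$.

Consider the deterministic covariances that (11) would give for these increments if $e_j,\delta_j(x_1),\dots,\delta_j(x_4)$ were orthogonal and $|\delta_j|^2=1/2$. By (19), the true conditional covariances differ from them by $O(a_jt_l^{-1}t_j^{-c})$ in $L^2$. Following Lindeberg, replace the increments, starting with the last, by independent Gaussian vectors with the deterministic covariances. A second-order Taylor expansion bounds the cost of replacement $j$ by $O(a_jt_l^{-1}t_j^{-c})$. The total cost is $O(t_l^{-c})$.

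In the resulting Gaussian vector, $U(x_1,x_2)$ is independent of the other coordinates, by (11). Let $v_l$ be its variance. Integrating over this coordinate shows that the Gaussian expectation is zero. Hence $\mathbb E\|\mathcal E\|^4=O(\ell^8t^{-c})$. Together with $\|\mathcal E\|_{\rm HS}=O_*(\ell^2)$, this proves the claim. ∎

## Appendix D. Proof of the limit law (Theorem 2)

We let the ridge depend on the block so that the resolvent is nearly a martingale. This is a discrete form of the method of characteristics in random matrix theory (see von Soosten and Warzel, 2019). In this appendix, $f,f'$ denote arbitrary fixed test functions in $L^2_0$.

### D.1. The moving ridge

We solve (7) with $\sigma_D$ in place of $\sigma$, which does not change the limit of $\kappa$. Put $\omega=\frac\pi2\sqrt{\sigma_D/\kappa}$ and $\nu=9\pi^2/2$, and define
$$z_l=\kappa\cos^2(\omega T_l/T),\qquad\bar n_l=\frac{\nu T}{\kappa\omega}\tan(\omega T_l/T).$$
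Then $\zeta=z_L\le z_l\le\kappa$ and $\bar n_l=O(t)$. Since $2\kappa\omega^2=\beta\nu T^2/D$, we have

$$\alpha_l:=\frac{z_l}{z_{l+1}}-1=\frac{a\beta\bar n_l}D+O(a/T^2),\qquad\bar n_{l+1}-\bar n_l=\frac{a\nu}{z_l}+O(a/T).\tag{21}$$

Define
$$X_l=\frac{K_l}{\gamma_lz_l},\qquad R_l=(I+X_l)^{-1},\qquad n_l=\operatorname{tr}X_lR_l.$$
Write $X=H^*H$, where $Hg=(\gamma_lz_l)^{-1/2}\int g\,h^l\,d\mu$. We claim that

$$n_l=O_*(t),\qquad\|R^{1/2}r\|=O_*(t^{-3/2}),\qquad\|Rr\|=O_*(t^{-2}),\qquad\|R1\|=o_*(1).\tag{22}$$

The component of the features along $e_l$ contributes rank one to $X$, and the rest has trace $O_*(t^3\cdot t^{-2})$. This proves the first bound.

Next, $K1=(\int r\,d\mu)\,r+O_*(t^{-2})$, while $\|RK1\|\le\gamma z$ and $\|R^{1/2}K1\|^2\le\gamma z\langle1,K1\rangle$. The event $\int r\,d\mu<1/2$ has probability $O(t^{-k})$ for every $k$. This proves the second and third bounds. The last follows from $\sup|r-1|=o_*(1)$.

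### D.2. Decomposition of one step

Expand (6) as a function of $\cos\theta$ around $\bar\theta=\bar\theta_l$:
$$\psi_a(\cos\theta)=\Big(1-\frac{a\bar\theta}\pi\Big)\cos\theta+\frac{a\sin\bar\theta}\pi+a\operatorname{rem}(\theta).$$
The second derivative of $\chi$ with respect to $\cos\theta$ is $1/(\pi\sin\theta)$. Consequently,

$$\operatorname{rem}(0)=\frac{\bar\theta-\sin\bar\theta}\pi,\qquad\Big|\operatorname{rem}(\theta)-\frac{\bar\theta^3\varepsilon^2}{8\pi}\Big|\le C\bar\theta^3\big(|\varepsilon|^3+\bar\theta^2\varepsilon^2\big).\tag{23}$$

For $|\varepsilon|\le1/2$, this is Taylor's theorem. Otherwise it follows from $|\operatorname{rem}(\theta)|\le C(\theta^3+\bar\theta^3)$.

Let $\gamma'=\gamma_{l+1}z_{l+1}\asymp t^{-3}$. By homogeneity, (10), and (14),
$$\Delta:=X_{l+1}-X_l=\alpha X+B+N+M+G_\eta+G_P.$$
With $p=\hat h^l(x)$ and $q=\hat h^l(x')$, the terms are
$$B=\frac{a\sin\bar\theta}{\pi\gamma'}\,r\otimes r,\qquad N=\frac a{\gamma'}r(x)r(x')\operatorname{rem}(\angle(p,q)),\qquad M=\frac{\gamma_lz_l}{\gamma'}H^*ZH,$$
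$$G_\eta=\frac{r(x)r(x')}{\gamma'}\big(\eta(p)+\eta(q)\big),\qquad G_P=\frac{r(x)r(x')}{\gamma'}P(p,q).$$
The last three are martingale differences, and $\gamma_lz_l/\gamma'=1+O(1/t)$. All terms are combinations of finite-rank kernels and their expectations, so their traces are their diagonal integrals.

Write $\tilde Q=R^{1/2}QR^{1/2}$ and $G=G_\eta+G_P$. Note that $\|HR^{1/2}\|\le1$ and $\|HR^{1/2}\|_{\rm HS}^2=n_l$. Lemmas 9 and 11, with (22) and (23), give

$$\begin{aligned}&\|\alpha\tilde X\|+\|\tilde B\|_{\rm HS}+\|N\|_{\rm HS}=O_*(a/t),\\&\|\tilde M\|+\|G_P\|_{\rm HS}+|\operatorname{tr}G_P|=O_*(\sqrt{a/t}),\\&\|\tilde M\|_{\rm HS}=O_*(\sqrt a),\qquad\|\tilde G_\eta\|_{\rm HS}=O_*(\sqrt a/t).\end{aligned}\tag{24}$$

We need two refinements. First, (20), (23), and $\|R1\|=o_*(1)$ give

$$RNR=\tau_l\,RY_l\otimes RY_l+o_*(a/t),\qquad0\le\tau_l\le Ca\sqrt D/t^2,\tag{25}$$

where $\tau_l$ is deterministic. Second,

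$$\big\|\mathbb E_l[R^{1/2}\tilde G^2R^{1/2}]\big\|=o_*(a/t).\tag{26}$$

By (24), it suffices to prove (26) for $G_P$. For a function $g$ known before block $l$,
$$\mathbb E_l\|G_PRg\|^2=\iiint\mathcal C(x,x',x'')\,r(x)^2\,(rRg)(x')\,(rRg)(x'')\,d\mu^{\otimes3}.$$
Here $\mathcal C=\gamma'^{-2}\mathbb E_l[P(p,p')P(p,p'')]$, and $p,p',p''$ are the three normalized features. By rotation invariance, $\mathcal C$ depends only on the Gram matrix of $e_l,p,p',p''$.

All six distances between these vectors are $\bar d_l(1+o_*(1))$. So $p,p',p''$ can be moved by $o_*(\bar d_l)$ to make all six equal to $\bar d_l$. To see this, apply the polar decomposition to their components orthogonal to $e_l$, divided by $\bar d_l$, and use the Hölder continuity of the matrix square root.

Lemma 9(c) now gives $\mathcal C=\mathcal C_l+o_*(a/t)$, with a constant $\mathcal C_l=O(a/t)$. The constant contributes $\mathcal C_l\|r\|^2\langle Rr,g\rangle^2$, which is $o_*(a/t)\|g\|^2$ by (22). The remainder obeys the same bound by Cauchy–Schwarz. This proves (26).

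### D.3. Drift of the resolvent

The resolvent identity gives

$$R_{l+1}-R_l=-R\Delta R+R^{1/2}\tilde\Delta^2R^{1/2}-R^{1/2}\tilde\Delta^3\Omega,\tag{27}$$

where $\Omega=(I+\tilde\Delta)^{-1}R^{1/2}=R^{-1/2}R_{l+1}$. By (24), $\|\tilde\Delta\|=O_*(\sqrt{a/t})$. Thus $\|\Omega\|\le2$ except with probability $O(t^{-k})$ for every $k$. Also, $\|\Omega\|\le\|I+X\|^{1/2}=O_*(t^{3/2})$ always. Hence $\|\Omega\|=O_*(1)$.

By (11),
$$\mathbb E_l[MRM]=(1+O(1/t))\frac aD\big(\beta_an_lX+(\beta_a+\beta_a')XRX\big),$$
and $\beta_a=\beta+O(1/t)$. Take the conditional expectation of (27). We have $\|RBR\|=O_*(a/t^2)$, and the quadratic terms containing $G$ are controlled by (26) and Cauchy–Schwarz. With (21), we obtain

$$\mathbb E_l[R_{l+1}-R_l]=\frac{a\beta}D(n_l-\bar n_l)RXR-RNR+o_*(a/t).\tag{28}$$

Next we take the trace of (27), using $n_{l+1}-n_l=-\operatorname{tr}(R_{l+1}-R_l)$. We have $\|\tilde\Delta-\tilde M\|_{\rm HS}=O_*(\sqrt{a/t})$. So the cubic term, and the error from replacing $\tilde\Delta^2$ by $\tilde M^2$, have trace $O_*(a/\sqrt t)$.

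Since $\|I-R^2\|_{\rm HS}\le2\sqrt{n_l}$, equations (14), (23), and (24) give
$$\operatorname{tr}RNR=\operatorname{tr}N+O_*(a/\sqrt t)=a\nu/z_l+o_*(a).$$
In the same way, $\operatorname{tr}RGR=O_*(\sqrt a)$. Also, $\operatorname{tr}RMR=O_*(t\sqrt{a/D})=O_*(\sqrt a)$. Therefore

$$n_{l+1}-\bar n_{l+1}=\Big(1-\frac{a\beta}D\operatorname{tr}RXR\Big)(n_l-\bar n_l)+\mathsf m_l+o_*(a),\tag{29}$$

where $\mathsf m_l=O_*(\sqrt a)$ is a martingale difference.

We use the following elementary bound twice. Suppose $w_{l+1}=(1-k_l)w_l+\mathsf m_l+\mathsf e_l$, where $w_l$ and $k_l\ge0$ are known before block $l$, and $\mathsf m_l$ is a martingale difference. Writing $\|\cdot\|_2$ for the $L^2$ norm of a random variable, we have

$$\|w_l\|_2\le\|w_{l_0}\|_2+\Big(\sum_{j=l_0}^{l-1}\|\mathsf m_j\|_2^2\Big)^{1/2}+\sum_{j=l_0}^{l-1}\big(\|\mathsf e_j\|_2+\|k_j^2w_j\|_2\big).\tag{30}$$

This follows by induction from orthogonality and $|1-k|\le1+k^2$.

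In (29), $k_l=O_*(a/t)$. So (30) with $l_0=0$ gives $n_l-\bar n_l=o_*(t)$. By (25), equation (28) reduces to

$$\mathbb E_l[R_{l+1}-R_l]=-\tau_l\,RY_l\otimes RY_l+o_*(a/t).\tag{31}$$

Moreover, (24), (26), and (27) give

$$(R_{l+1}-R_l)f=-RMRf+o_*(\sqrt{a/t}).\tag{32}$$

If $g$ is known before block $l$ and $\|g\|=O_*(1)$, then $\langle g,RMRf\rangle=O_*(\sqrt{a/D})$. Hence

$$\langle g,(R_{l+1}-R_l)f\rangle=o_*(\sqrt{a/t}).\tag{33}$$

### D.4. The rank-one term

The rank-one term in (31) is not small enough in norm. We show instead that $b_l=\langle Y_l,R_lf\rangle$ tends to zero. Write $\dot Y=Y_{l+1}-Y_l$ and $\dot R=R_{l+1}-R_l$, so that
$$b_{l+1}-b_l=\langle Y_l,\dot Rf\rangle+\langle\dot Y,Rf\rangle+\langle\dot Y,\dot Rf\rangle.$$

**First term.** By (33), it is $o_*(\sqrt{a/t})$. By (31), its conditional mean is $-k_lb_l+o_*(a/t)$, where $k_l=\tau_l\langle Y_l,RY_l\rangle$ is nonnegative and $O_*(a/t)$.

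**Second term.** It is a martingale difference. Put $\Sigma=\int(Rf)\,\delta\delta^{\top}d\mu$. By (11), its conditional variance is at most
$$C(a/t)\big(\|\Sigma\|_{\rm HS}^2+(\operatorname{tr}\Sigma)^2\big).$$
By (19) and (22),
$$\|\Sigma\|_{\rm HS}^2\le\|f\|^2\Big(\iint\langle\delta(x),\delta(x')\rangle^4\Big)^{1/2}=o_*(1),\qquad\operatorname{tr}\Sigma=\tfrac12\langle R1,f\rangle+o_*(1)=o_*(1).$$
So this term is $o_*(\sqrt{a/t})$.

**Third term.** It is $O_*(a/t)$, and by (32) it equals $-\langle\dot Y,RMRf\rangle+o_*(a/t)$. Put $v=HRf$, and define $p(x)\in\mathbb R^D$ by $(RH^*w)(x)=\langle p(x),w\rangle$. Then
$$|v|\le\|f\|,\qquad\int|p|^2d\mu\le n_l,\qquad\int\langle p,v\rangle^2d\mu\le|v|^2.$$
By (11) and $tD^{-5/4}=O(t^{-3/2})$,
$$\big|\mathbb E_l\langle\dot Y,RMRf\rangle\big|\le Cat^{-3/2}\int\big(|p||\delta||\langle\delta,v\rangle|+|\delta|^2|\langle p,v\rangle|\big)d\mu.$$
The second part of the integral is $O_*(1)$. The first part is $o_*(\sqrt t)$ by Cauchy–Schwarz, because
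$$\int|\delta|^2\langle\delta,v\rangle^2d\mu\le|v|^2\Big(\iint|\delta(x)|^2|\delta(x')|^2\langle\delta(x),\delta(x')\rangle^2\Big)^{1/2}=o_*(1).$$
Thus the third term has conditional mean $o_*(a/t)$.

Now (30) gives $\|b_l\|_2\le\|b_{l_0}\|_2+Ct_{l_0}^{-c}$ for $l\ge l_0$. For fixed $l_0$, we have $Y_l=O_*(D^{-3/4})$ for all $l\le l_0$. Letting $D\to\infty$ and then $l_0\to\infty$ proves

$$\max_{l\le L}\|b_l\|_2\to0.\tag{34}$$

### D.5. End of the proof

Sum the increments of $\langle f',R_lf\rangle$ from $l_0$ to $L$, using (31) and (33). The rank-one terms have total expected size at most
$$C\sum_l a_lD^{-1/4}t_l^{-1/2}\|b_l\|_2\le C\max_l\|b_l\|_2\to0.$$
Hence
$$\limsup_{D\to\infty}\mathbb E\big|\langle f',(R_L-R_{l_0})f\rangle\big|\le Ct_{l_0}^{-c}.$$

For fixed $l_0$, we have $z_{l_0}\to\kappa$. By (6), Lemma 9(a), and induction, $K_{l_0}$ converges in probability to $\Psi_{l_0}(x^{\top}x')$ in Hilbert–Schmidt norm. Finally,
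$$\Psi_{l_0}/\gamma_{l_0}=A_{l_0}+\big(\Psi_{l_0}(0)/\gamma_{l_0}\big)\,1\otimes1.$$
As $l_0\to\infty$, the first term converges by Theorem 1, and the coefficient of $1\otimes1$ diverges. By the Schur complement formula, the limiting resolvent converges on $L_0^2$ to $\kappa(A+\kappa)^{-1}$. Since $z_L=\zeta$ and $T^3\gamma_L\to1$, this proves (8). ∎

## Appendix E. Proof of the distance ratio (Theorem 4)

### E.1. The case $\sigma<\infty$

By (5), $\|f\|^2-\Phi_L$ is the minimum of $\|f-v^{\top}\hat h^L-b\|^2+\zeta T^{-3}|v|^2$. At the minimum, $|v|=O(T^{3/2})$ and $b=-v^{\top}\bar h^L$.

Replace $(v,b)$ by $(v-(v^{\top}\bar h^L)\bar h^L,\,0)$. This does not increase $|v|$. Since $\langle\hat h^L,\bar h^L\rangle=1+O_*(T^{-2})$, it changes the prediction by $O_*(T^{-1/2})$. So the bias can be omitted.

Next, $f-v^{\top}\hat h^L=(rf-v^{\top}h^L)/r$, and $\sup|r-1|\to0$ in probability. The minimum is therefore
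$$\langle f,\zeta(T^3K_L+\zeta)^{-1}f\rangle+o(1)$$
in probability. Theorem 2 completes this case.

### E.2. The case $\sigma=\infty$

Fix $\sigma_0\ge1$, and choose $l$ with $9\beta T_l^2/D\to\sigma_0$. Then $T_l=o(T)$. We show that the remaining blocks cannot recover what is lost at block $l$.

**Dependence of the final angle on the angle at block $l$.** The reciprocal chord of a pair is a Markov chain. We couple its starting values by applying each block to $(e,q_d)$, where $e$ is fixed and $q_d$ runs along a fixed great circle with $|q_d-e|=d$. Let $u_j(u)$ be the chain defined by (15) and $u_l=u\ge\bar u_l/2$. In its definition, we also multiply $\lambda$ by a smooth cutoff that equals $1$ for $d\le1/2$ and $0$ for $d\ge1$.

Put $S_j=\sum_{i=l}^{j-1}\lambda_i$. As in Lemma 10, we have $e^{\max_j|S_j|}=O_*(1)$ and $\max_j t_j/u_j=O_*(1)$. Thus the cutoffs act only on a negligible event.

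With $v_d=(q_d-e)/d$, equation (10) gives $\xi_1=\langle e,Ze\rangle$ and
$$\xi_2=\langle v_d,Zv_d\rangle+P(q_d,q_d)/d^2,\qquad\xi_3=2\langle e,Zv_d\rangle+2\eta(q_d)/d+d\,\xi_2.$$
By Lemma 9, for $d\le1$, the vector $d\,\partial_d\xi$ is centered and $O_*(\sqrt{a\vartheta/D})$, where $\vartheta=d+1/D$. Hence $\dot\lambda:=d\,\partial_d\lambda$ is $O_*(\sqrt{a\vartheta/D})$ and has mean $O(a\sqrt\vartheta/D)$.

The maps are locally Lipschitz, and almost surely differentiable at each fixed point. The chain rule gives
$$\partial_uu_j=e^{S_j}\Pi_j,\qquad\Pi_j=\prod_{i=l}^{j-1}\Big(\Theta_{a_i}'(u_i)-\frac{\Theta_{a_i}(u_i)}{u_i}\dot\lambda_i\Big).$$
Since $0\le\Theta'\le1$, each factor has conditional $2k$-th moment at most $1+C_ka_i/D$. Thus $\Pi_j=O_*(1)$. Splitting the increments of $\Pi_j$ into drift and martingale parts gives
$$\Pi_L-1=O_*\Big(\sum_{i=l}^{L-1}a_i\big(t_i^{-2}+t_i^{-1/2}D^{-1}\big)+\Big(\sum_{i=l}^{L-1}\frac{a_i}{t_iD}\Big)^{1/2}\Big)=O_*(D^{-1/3}).$$
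In the same way, $\partial_uS_L=-\sum_iu_i^{-1}\dot\lambda_i\,\partial_uu_i=O_*(1/D)$.

Let $Q(u)=\mathbb E\,u_L(u)^{-2}$ and $\Gamma(u)=2T^3\,\mathbb E[u_L^{-3}e^{S_L}]$. These bounds imply
$$T^3Q'=-\Gamma+O(D^{-1/3}),\qquad0\le\Gamma\le C_0,\qquad\Gamma'=O(1/T),$$
where $C_0$ does not depend on $\sigma_0$. With $w=u-\bar u_l$, integration gives

$$T^3\big(Q(u)-Q(\bar u_l)\big)=-\Gamma(\bar u_l)\,w+O\big(|w|D^{-1/3}+|w|\min\{1,|w|/T\}\big).\tag{35}$$

Substitute $u=u_l(x,x')$. By (17) and (18), outside a negligible event we have $u\ge\bar u_l/2$ and $w=O_*(u_0+D^{1/4})$. Since $u_0\in L^2(\mu\otimes\mu)$ and $\sqrt D/T\to0$, the error in (35) tends to zero in mean square. Also,
$$w=\bar u_l\big(-\tfrac12\varepsilon_l+\tfrac38\varepsilon_l^2\big)+O\big((u_l+\bar u_l)|\varepsilon_l|^3\big).$$
For a fixed pair, this error is $O_*((u_0+t_l)(\iota_l+t_l^{-1/2})^3)$, so it tends to zero in mean square as well. Consequently,

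$$T^3\,\mathbb E_l[d_L^2]=\text{const}+\Gamma(\bar u_l)\,\bar u_l\big(\tfrac12\varepsilon_l-\tfrac38\varepsilon_l^2\big)+o(1)\tag{36}$$

in Hilbert–Schmidt norm, in probability. The negligible events do not matter, because the explicit terms in (36) are bounded by a power of $D$.

**A dual bound.** Apply Appendix D to the first $l$ blocks, with final ridge $\zeta$. Put $g=R_lf$ and $\hat g=r_lg-\langle r_l,g\rangle$. Then $\hat g$ has mean zero. By (22), $\langle r_l,g\rangle=O_*(t_l^{-2})$ and $\|\hat g-g\|\to0$.

For $\varphi_v=v^{\top}(\hat h^L-\bar h^L)$, completing squares gives

$$\Phi_L=\max_v\big\{2\langle f,\varphi_v\rangle-\|\varphi_v\|^2-\zeta T^{-3}|v|^2\big\}\le\|f-\hat g\|^2+\frac{T^3}\zeta\Big|\int\hat g\,\hat h^Ld\mu\Big|^2.\tag{37}$$

The last squared norm equals $-\frac12\langle\hat g,d_L^2\,\hat g\rangle$, so (36) applies to its conditional expectation. The constant in (36) contributes nothing. The $\varepsilon_l^2$ term tends to zero by Lemma 11, (22), and (34). For the linear term, (14) gives
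$$-\bar u_l\langle\hat g,\varepsilon_l\hat g\rangle=2\bar u_l^3\Big|\int\hat g\,\hat h^ld\mu\Big|^2=\frac{2\zeta}{27\pi^3}\langle g,X_lg\rangle+o(1).$$

Hence, with $C_1$ independent of $\sigma_0$,
$$\mathbb E_l\Phi_L\le C_1\big(\|f-g\|^2+\langle g,X_lg\rangle\big)+o(1)=C_1\langle f,(I-R_l)f\rangle+o(1)$$
in probability. By Theorem 2, the right side converges to a number at most $C_1\|A\|/\sigma_0$. Since $0\le\Phi_L\le1$, we obtain $\limsup\mathbb E\,\Phi_L\le C_1\|A\|/\sigma_0$. Letting $\sigma_0\to\infty$ completes the proof. ∎
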